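# Minimax and adaptive estimators of the density of a component of a mixture with arbitrary concentrations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate one component of a mixture with known varying concentrations. The components are bounded, compactly supported densities, each in its own nondegenerate Besov ball. The minimax $L_r$ risk, $1\le r<\infty$, is found up to constants that depend neither on the sample size nor on the concentrations, whose Gram matrix may be singular. Critical Besov indices are an exception: there our bounds differ by a logarithmic factor. For $r\le2$ and noncritical indices, one estimator attains this risk without knowing the class. For $r>2$ no estimator does so for all concentrations, and the loss can be a power of the sample size.

*Key words and phrases.* Wavelets, mixture with varying concentrations, minimax risk, adaptive estimator.

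## 1. Introduction

Let $\xi_1,\dots,\xi_N$ be independent random variables, and let $\xi_i$ have the density
$$\sum_{l=1}^M w_i^l f_l(x),\qquad w_i^l\ge0,\quad \sum_l w_i^l=1 .$$
The matrix $W=(w_i^l)$ of concentrations is known. The problem is to estimate one density $f_m$ in $L_r(\mathbb R)$. Put $G=W^TW$.

Pokhyl'ko [17, Theorem 4.2] solved this problem by thresholding wavelet coefficients computed with the unbiasing weights $a=NWG^{-1}e_m$ of Maiboroda [13]. He assumes that $G$ is invertible, that the weights are bounded in $N$, and that all components lie in one ball of $B_{spq}$ with $s>1/p$ and $p\le r$. For large $N$ his bound for $(\mathsf E\|\hat f-f_m\|_{L_r}^r)^{1/r}$ is
$$C\max_i|a_i|\,(\ln N/N)^{\alpha},\tag{1}$$
with an additional factor $(\ln N)^{(1/2-p/(qr))_+}$ if $r=p(2s+1)$. Here $\alpha$ is the exponent found for homogeneous samples in [8].

Unbiasing weights remove the other components at every resolution level. This is wasteful when those components are smooth and $G$ is badly conditioned. We allow an arbitrary $W$ and give each component its own indices $(s_l,p_l,q_l)$. The indices are called *critical* if $r=p_l(2s_l+1)$ for some $l$.

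In Section 2 we find the order $\Psi$ of the minimax risk over nondegenerate classes with noncritical indices, uniformly in $N$ and $W$. In Section 3 we construct an estimator that uses no parameter of the class. For noncritical indices it attains $\Psi$ if $r\le2$, and it attains $\Psi$ plus an explicit term $\Phi$ if $r>2$ and all $s_l>1/p_l$. It also satisfies (1) under the assumptions of [17], including the critical case. In Section 4 we show that $\Phi$ is unavoidable for a natural family of matrices $W$ when $p_m\le r$. The example in Section 5 exhibits a polynomial gain over (1), and shows that adaptation without loss fails for every $r>2$.

Other wavelet estimators based on unbiasing weights are studied in [5, 18]. Testing in ill-conditioned mixtures is treated by Autin and Pouet [2]. Fan, Ke and Shi [9] obtain $L_2$ rates for grouped data with unknown concentrations and a common smoothness. Closest to our work is that of Abraham, Gassiat and Naulet [1], who discovered that a smoother density helps to estimate a rougher one in a two-state hidden Markov model with $L_2$ loss. Their estimator has to be told which density is smoother, and they leave full adaptation open. We settle the corresponding question for mixtures with known concentrations. Adaptation to quadratic losses for vectors of Gaussian sequences is studied in [15]. For $M=1$, adaptive rates without superfluous logarithms are classical; see, for example, [12].

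Below, $|v|$ is the Euclidean norm, $|v|_H=(v^THv)^{1/2}$, and $[X]_a=(\mathsf E|X|^a)^{1/a}$. The rows of $W$ are $w_i^T$ and its columns are $w^l$. Constants $c,C$, and those implied by $\asymp$, may depend on $M$, $r$, the wavelets and the class of densities. **They never depend on $N$ or $W$.**

## 2. The minimax risk in the integral metric

Fix an integer $\bar s\ge1$ and compactly supported orthonormal father and mother wavelets $\phi,\psi\in C^{\bar s+1}$. For $j\ge1$ put $\chi_{jk}(x)=\psi(2^jx-k)$. Let $\chi_{0k}$, $k\in\mathbb Z$, enumerate the integer translates of both $\phi$ and $\psi$. Choose $A\ge1$ such that $\sum_k|\chi_{jk}|\le A$ and $\int|\chi_{jk}|\le A2^{-j}$. Then
$$f_l=\sum_{j\ge0}\sum_k\theta^l_{jk}\chi_{jk},\qquad \theta^l_{jk}=2^j\int f_l\chi_{jk}.$$
For sequences at level $j$ we use the normalized norms and pairing
$$\|x\|_a=\Big(2^{-j}\sum_k|x_k|^a\Big)^{1/a},\qquad \langle g,x\rangle=2^{-j}\sum_kg_kx_k .$$
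Hölder's inequality gives $\|\sum_kx_k\chi_{jk}\|_{L_r}\le A\|x\|_r$. As the Besov norm $\|f_l\|_{spq}$, $0<s\le\bar s$, we take the $\ell_q$ norm of the sequence $2^{js}\|\theta^l_j\|_p$. It is equivalent to the usual one [16].

Let $\mathcal F$ be the set of vectors of densities $\mathbf f=(f_1,\dots,f_M)$ with
$$\|f_l\|_{s_lp_lq_l}\le R,\qquad \|f_l\|_\infty\le B,\qquad \operatorname{diam}\operatorname{supp}f_l\le T,$$
where $0<s_l\le\bar s$ and $1\le p_l,q_l\le\infty$. The class is *nondegenerate* if some density $f_0$ satisfies these conditions for all $l$, the first two strictly, and is bounded below by some $c_0>0$ on an interval. This holds if $BT>1$ and $R$ is large. Constants in lower bounds may depend on $f_0$. Put
$$\mathcal R(\hat f,\mathbf f)=\big[\|\hat f-f_m\|_{L_r}\big]_r,\qquad \mathcal R^*=\inf_{\hat f}\sup_{\mathcal F}\mathcal R(\hat f,\mathbf f),\qquad \nu_l=2s_l+1-r/p_l .$$

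For $u=(u_0,u_1,\dots,u_M)$ with positive entries define
$$\omega(u)=\Big(e_m^T\big(u_0^{-2}G+\operatorname{diag}(u_l^{-2})\big)^{-1}e_m\Big)^{1/2}=\max\Big\{v_m:\ \frac{|v|_G^2}{u_0^2}+\sum_{l=1}^M\frac{v_l^2}{u_l^2}\le1\Big\}.$$
This function is nondecreasing in each argument and homogeneous of degree one, and $\omega(u)\le u_m$. For real $0\le t\le y$ put
$$F(y,t)=2^{-t/r}\,\omega\Big(2^{y/2}\sqrt{1+t},\ \big(1\wedge2^{-ys_l+t/p_l}\big)_{l=1}^M\Big),\qquad \Psi=\sup_{0\le t\le y}F(y,t).$$
Here $y$ plays the role of a resolution level and $2^{-t}$ that of the proportion of nonzero coefficients.

**Theorem 2.1.** *Let $1\le r<\infty$, and let $N$ and $W$ be arbitrary.*

(a) *If $\mathcal F$ is nondegenerate, then $\mathcal R^*\ge c\Psi$.*

(b) *If all $\nu_l\ne0$, then $\mathcal R^*\le C\Psi$. In all cases $\mathcal R^*\le C\Psi\ln(e/\Psi)$.*

(c) *If all $\nu_l>0$, then*
$$\Psi^2\asymp\sup_{0<h\le1}e_m^T\big(hG+\operatorname{diag}(h^{-2s_l})\big)^{-1}e_m .$$

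**Remark 2.1.** If $r\le3$ and $s_l>1/p_l$ for all $l$, then all $\nu_l>0$, so there is no exceptional case.

We need some further notation. Put
$$\sigma=\omega(1,\dots,1),\qquad n=\sigma^{-2},\qquad \ell=\ln(en),\qquad J=\lceil\log_2^2(N+1)\rceil .$$
Then $1\le n\le N+1$ and $\sigma=F(0,0)\le\Psi\le1$. For $\rho\in(0,1]^M$ let
$$\Psi_j(\rho)=\max_{0\le t\le j}2^{-t/r}\omega\Big(2^{j/2}\sqrt{1+t},\big(1\wedge\rho_l2^{t/p_l}\big)_l\Big),\qquad \Psi_j=\Psi_j\big((2^{-js_l})_l\big).$$
Rounding $y$ and $t$ upwards changes $F$ by a bounded factor. Hence $\Psi$ is comparable to the supremum of $F$ over integer points.

Let $\Omega_j$ be the set of $k$ for which the support of $\chi_{jk}$ meets the support of some $f_l$. Then $\operatorname{Card}\Omega_j\le C2^j$. For $x$ supported in $\Omega_j$ and $1\le a\le b\le\infty$,
$$\|x\|_a\le C\|x\|_b,\qquad \|x\|_b\le2^{j(1/a-1/b)}\|x\|_a .\tag2$$
Put $\mu=\min_ls_l\min(1,p_l/(r\vee2))$. Since $|\theta_{jk}^l|\le AB$, interpolation gives
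$$\|\theta_j^l\|_2+\|\theta^l_j\|_r\le C2^{-\mu j},\qquad\text{whence}\qquad \sum_{j>J}\|\theta_j^m\|_r\le C\sigma.\tag3$$

The following two results are standard.

**Proposition 2.1** (Bernstein inequality; see [14, Section 2.2]). *If $X_i$ are independent and centered, $|X_i|\le h$, and $\sum\mathsf EX_i^2\le V$, then $\mathsf P\{|\sum X_i|>\sqrt{2Vx}+hx\}\le2e^{-x}$ for all $x>0$.*

**Proposition 2.2** (Birgé's inequality [14, Corollary 2.18]). *For probability measures $P_0,\dots,P_Q$, $Q\ge1$, and disjoint events $E_0,\dots,E_Q$,*
$$\min_iP_i(E_i)\le\max\Big(\frac{2e}{2e+1},\ \frac{\max_i\mathrm{KL}(P_i,P_0)}{\ln(Q+1)}\Big).$$

Let $S\subset\{1,\dots,M\}$ be a set, possibly empty, whose columns $w^l$ are linearly independent. We attach to it numbers $c_0^S,\dots,c_M^S$.

- If $m\notin S$, put $c^S_m=1$ and let all the others be zero.
- If $m\in S$, let $a^S$ be the vector in the span of these columns with $(a^S)^Tw^l=\delta_{lm}$ for $l\in S$. Put $c_0^S=|a^S|$, $c^S_l=|(a^S)^Tw^l|$ for $l\notin S$, and $c_l^S=0$ for $l\in S$.

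Expanding $(a^S)^TWv$ shows that
$$|v_m|\le c_0^S|v|_G+\sum_{l=1}^Mc_l^S|v_l|\qquad\text{for all }v\in\mathbb R^M.\tag4$$

**Lemma 2.1.** *We have $\omega(u)\asymp\min_S\max_{0\le l\le M}c_l^Su_l$, with constants depending only on $M$.*

*Proof.* The upper bound for $\omega$ follows from (4). For the converse we use the maximal volume principle (cf. [11]). Replacing $w^l$ by $u_lw^l/u_0$ divides both sides by $u_m$ and reduces the claim to $u=(1,\dots,1)$.

Choose $S$ to maximize the volume spanned by its columns, the empty set having volume one. For $l\notin S$ write $w^l=\sum_{i\in S}x_{il}w^i+z_l$, where $z_l$ is orthogonal to the columns in $S$. Let $G_S$ be the Gram matrix of those columns. Comparing $S$ with $S\cup\{l\}$, $(S\setminus\{i\})\cup\{l\}$ and $S\setminus\{i\}$ gives, respectively,
$$|z_l|\le1,\qquad |x_{il}|\le1,\qquad (G_S^{-1})_{ii}\le1 .$$
Consider the vectors $e_l-\sum_{i\in S}x_{il}e_i$ for $l\notin S$. If $m\in S$, consider also $G_S^{-1}e_m/c_0^S$, extended by zeros. Each of these vectors satisfies $|v|_G\le1$ and $\max_i|v_i|\le1$, so $|v_m|\le\sqrt{M+1}\,\omega(u)$. Every nonzero $c_l^S$ equals $|v_m|$ for one of them. ∎

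**Lemma 2.2.** *If all $\nu_l\neq0$, then $\sum_{j\ge0}\Psi_j\le C\Psi$. In all cases $\sum_{j\ge0}\Psi_j\le C\Psi\ln(e/\Psi)$.*

*Proof.* On the cone $0\le t\le y$ define the concave functions
$$h_0=\frac y2-\frac tr+\frac12\log_2(1+t),\qquad h_l=\min\Big(-\frac tr,\ -ys_l+\frac t{p_l}-\frac tr\Big).$$
The function $h_0$ is Lipschitz. For $l\ge1$ the function $h_l$ is homogeneous of degree one, and $h_l\le-\mu y$. Thus $\Psi_j\le\Psi\wedge2^{-\mu j}$, which proves the second assertion.

By Lemma 2.1 and the distributive law for $\min$ and $\max$, $F$ is comparable to the maximum of a bounded number of functions $2^H$ of the form
$$H=\min_{0\le l\le M}(d_l+h_l),\qquad d_l\in(-\infty,\infty].$$
Here $d_m<\infty$, because $S=\varnothing$ is allowed. Fix such an $H$. It is concave and attains a maximum $H^*$, with $2^{H^*}\le C\Psi$. Put $E=\{H\ge H^*-1\}$. We claim that the projection of $E$ on the $y$ axis has bounded length.

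Let $z=(y,t)\in E$ with $y\ge2/\mu$. Multiplying $z$ by $1-2/(\mu y)$ moves it a bounded distance and increases every $h_l$, $l\ge1$, by at least $2$. Since $H\le H^*$, at the new point we must have $d_0+h_0\le H^*$. Therefore
$$H^*-1\le d_0+h_0(z)\le H^*+C .$$
Let also $z'=(y+D,t')\in E$ with $D>0$. Then $|h_0(z')-h_0(z)|\le C$, and so
$$t'-t=rD/2+O(\ln(2+D)).$$
Between $z$ and $z'$, the two affine functions in $h_l$ change by $-D/2$ and $-D\nu_l/2$, up to $O(\ln(2+D))$. After adding $d_l$, each of them is at least $H^*-1$ at both endpoints. Since $\nu_l\ne0$, at the midpoint $\bar z$ we get
$$d_l+h_l(\bar z)\ge H^*+cD-C,\qquad l\ge1 .$$
By concavity, $d_0+h_0(\bar z)\ge H^*-1$. Passing to $\bar z+(4,0)$ increases $h_0$ by $2$ and decreases the other $h_l$ by at most $4\bar s$. For large $D$ this would give $H>H^*$. Hence $D\le C$, which proves the claim.

The function $y\mapsto\max_tH(y,t)$ is concave. By the claim it is at most $H^*+1-c|y-y^*|$, where $y^*$ is a maximizer. Summing over integer $y$ completes the proof. ∎

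The next lemma is an instance of Beck–Fiala rounding [3].

**Lemma 2.3.** *There is a partition $\mathcal I_1,\mathcal I_2$ of $\{1,\dots,N\}$, depending only on $W$, such that the matrices $G_b=\sum_{i\in\mathcal I_b}w_iw_i^T$ satisfy*
$$G+\kappa I\preceq(M^2+2)(G_b+\kappa I),\qquad \kappa\ge1,\quad b=1,2.$$

*Proof.* A vertex of the nonempty polytope $\{x\in[0,1]^N:\sum x_iw_iw_i^T=G/2\}$ has at most $M^2$ fractional coordinates. Round them to the nearest integer. Since $|w_i|\le1$, the resulting partition has $\|G_b-G/2\|\le M^2/2$. Thus $G\preceq2G_b+M^2I$. ∎

We now define pilot estimators at level $j$. Omit $j$ from the notation and write $\theta_k=(\theta^l_{jk})_l$. Put
$$Z_k=2^j\sum_{i\in\mathcal I_1}w_i\chi_{jk}(\xi_i),\qquad\text{so that}\quad \mathsf EZ_k=G_1\theta_k .$$
On finitely supported arrays $U=(U_k)$, $U_k\in\mathbb R^M$, consider the Orlicz seminorm
$$\|U\|_*=\inf\Big\{\eta>0:\ \sum_k\big(\exp(2^{-j}|U_k|_G^2/\eta^2)-1\big)\le2^j\Big\}.$$
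Given a parameter $\lambda=(b,(\pi_l,\varrho_l)_{l\le M})$, proceed in two steps.

1. Let $Y_k$ minimize $|v|_{G_1}^2-2v^TZ_k$ over $v\in[-b,b]^M$.
2. Let $\hat U$ minimize $\|Y-U\|_*$ over the arrays with $U_k\in[-b,b]^M$, $\|U^l\|_{\pi_l}\le\varrho_l$ for all $l$, and $U_k=0$ whenever $Z_k=0$.

Both problems are convex and finite-dimensional. In each we take the minimizer of least Euclidean norm, so $Y_k=0$ if $Z_k=0$. The pilot estimator is $\hat\theta^\lambda=\hat U^m$. It is almost surely supported in $\Omega_j$. Its analysis follows the optimal recovery approach of [7].

**Lemma 2.4.** *Let $\rho\in(0,1]^M$. Assume that*
$$AB\le b\le C_0,\qquad |1/\pi_l-1/p_l|\le\frac1{j+1},\qquad \|\theta^l\|_{\pi_l}\le\varrho_l\le C_0\rho_l .$$
*Then $\big[\|\hat\theta^\lambda-\theta^m\|_r\big]_r\le C\Psi_j(\rho)$, where $C$ may also depend on $C_0$.*

*Proof. Step 1: the stochastic error.* Fix $k$ and $x\ge1$, and put $H=G_1+2^jxI$. If $|v|_H=1$, then $v^T(Z_k-\mathsf EZ_k)$ is a sum of independent centered variables. Their total variance is at most $B2^j$, and each is bounded by $2A2^{j/2}x^{-1/2}$. Apply Proposition 2.1 to the elements of an $H$-orthonormal basis. With probability at least $1-2Me^{-x}$,
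$$|v^T(Z_k-\mathsf EZ_k)|\le C\sqrt{2^jx}\,|v|_H\qquad\text{for all }v .$$
Put $d=Y_k-\theta_k$. Since $\theta_k\in[-b,b]^M$, the definition of $Y_k$ gives $|d|^2_{G_1}\le2d^T(Z_k-\mathsf EZ_k)$. On the above event, therefore,
$$|d|_H^2\le C\sqrt{2^jx}\,|d|_H+4Mb^22^jx .$$
Thus $|d|_H^2\le C2^jx$, and Lemma 2.3 yields $|d|_G^2\le C2^jx$.

Consequently, for a suitable constant $C_1$, the variables $\exp(2^{-j}|Y_k-\theta_k|_G^2/C_1)$ have bounded $r$th moments. By Minkowski's inequality,
$$X=2^{-j}\sum_{k\in\Omega_j}\big(\exp(2^{-j}|Y_k-\theta_k|_G^2/C_1)-1\big)$$
satisfies $[X]_r\le C$. By convexity, $\eta=\|Y-\theta\|_*$ satisfies $\eta^2\le C_1(1\vee X)$. Hence $[\eta]_r\le C$.

The restriction of $\theta$ to $\{k:Z_k\ne0\}$ is feasible in the second minimization, and its distance from $Y$ is at most $\eta$. Thus $\|\hat U-\theta\|_*\le2\eta$. By (2), for a large enough constant $C$, the array $\Delta=(\hat U-\theta)/(C(1+\eta))$ satisfies
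$$\|\Delta\|_*\le1,\qquad \|\Delta^l\|_\infty\le1,\qquad \|\Delta^l\|_{p_l}\le\rho_l .$$
It remains to deduce that $\|\Delta^m\|_r\le C\Psi_j(\rho)$.

*Step 2: the deterministic bound.* Let $g_0(K)$ be the $K$th largest of the numbers $|\Delta_k|_G$, and let $g_l(K)$ be the $K$th largest of the numbers $|\Delta_k^l|$. For $1\le K\le2^j$ put $t=\log_2(2^j/K)$. Then
$$g_0(K)\le u_0(K):=2^{j/2}\sqrt{1+t},\qquad g_l(K)\le u_l(K):=1\wedge\rho_l2^{t/p_l}.$$
For every nonempty $E\subset\{1,\dots,2^j\}$ and every $0\le l\le M$ we have
$$\sum_{K\in E}g_l(K)^r\le C\max_{K\in E}Ku_l(K)^r.\tag5$$
For $l=0$, this follows by summing $u_0^r$ up to the largest element of $E$. The same argument handles the part of $E$ where $u_l=1$. On the remaining part, $u_l^r=\rho_l^r(2^j/K)^{r/p_l}$. If $p_l>r$, sum up to the largest element of this part. If $p_l<r$, sum from its smallest element. If $p_l=r$, use $\sum_Kg_l(K)^r\le2^j\rho_l^r=Ku_l(K)^r$.

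At most $(M+1)(K-1)$ indices $k$ violate one of the bounds $|\Delta_k|_G\le g_0(K)$ and $|\Delta^l_k|\le g_l(K)$. By (4), for every $S$,
$$g_m\big((M+1)(K-1)+1\big)\le\sum_{l=0}^Mc_l^Sg_l(K).$$
Partition $\{1,\dots,2^j\}$ into sets $E_S$ according to the minimizer $S$ in Lemma 2.1 at $u=u(K)$. The sequence $g_m$ is nonincreasing and has at most $C2^j$ nonzero terms. Hence (5) gives
$$\sum_k|\Delta^m_k|^r\le C\sum_{S,l}(c^S_l)^r\sum_{K\in E_S}g_l(K)^r\le C\max_{K\le2^j}K\omega(u(K))^r\le C2^j\Psi_j(\rho)^r.\qquad∎$$

*Proof of Theorem 2.1.* (b) At each level $j\le J$ use the pilot estimator with $b=AB$, $\pi_l=p_l$ and $\varrho_l=R2^{-js_l}$. By Lemma 2.4 and (3), the corresponding wavelet sum has risk at most $C(\sigma+\sum_j\Psi_j)$. Now apply Lemma 2.2.

(a) Fix integers $0\le t\le j$, and let $v$ attain the maximum defining $\omega$ in $F(j,t)$. There is a constant $j_*\ge1$ such that the interval on which $f_0\ge c_0$ contains the pairwise disjoint supports of $2^j$ functions $\chi_{j+j_*,k}$. Divide these functions into $K=2^{j-t}$ groups of size $2^t$. Select one function and one sign in each group, and let $h_z$ be the resulting signed sum. Thus $z$ is a word of length $K$ in an alphabet of size $Q=2^{t+1}$.

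A Hamming ball of radius $K/8$ has at most $2^{0.55K}Q^{K/8}\le Q^{0.7K}$ elements. A greedy choice therefore gives at least $Q^{0.3K}$ words, in particular at least two, at mutual distances exceeding $K/8$. For these words put
$$f_l^z=f_0+\varepsilon v_lh_z .$$
We have $\int h_z=0$, $\|h_z\|_\infty\le A$ and $\|h_z\|_{s_lp_lq_l}\le C2^{js_l-t/p_l}$. Also $|v_l|\le1\wedge2^{-js_l+t/p_l}$. For a small constant $\varepsilon$, it follows that $\mathbf f^z\in\mathcal F$ and that $f_l^z\ge c_0/2$ on the interval. Bounding each Kullback–Leibler divergence by the $\chi^2$ divergence gives
$$\mathrm{KL}(P_z,P_{z'})\le C\varepsilon^2|v|_G^2\,2^{-t}\le C\varepsilon^2K(1+t)\le C\varepsilon^2K\ln Q .$$
On the other hand, for $z\ne z'$,
$$\|f_m^z-f_m^{z'}\|_{L_r}\ge c\varepsilon v_m2^{-t/r}=c\varepsilon F(j,t).$$
Apply Proposition 2.2, with $\varepsilon$ small, to the events that $\hat f$ is closer to $f_m^z$ than half of this bound. We obtain $\mathcal R^*\ge cF(j,t)$. Take the supremum over $j$ and $t$.

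(c) With $h=2^{-y}$, the right-hand side equals $\sup_yF(y,0)^2$. Since all $\nu_l>0$, there is $a\in(0,2/r)$ with $as_l\ge1/p_l-1/r$ for all $l$. Given $(y,t)$, put $y'=(y-at)_+$. Then
$$2^{-t/r}2^{y/2}\sqrt{1+t}\le C2^{y'/2},\qquad 2^{-t/r}\big(1\wedge2^{-ys_l+t/p_l}\big)\le2^{-y's_l}.$$
Homogeneity and monotonicity of $\omega$ give $F(y,t)\le CF(y',0)$. ∎

## 3. An adaptive estimator

At each level we choose among pilot estimators by comparing them on linear functionals estimated from $\mathcal I_2$. The selection rule is that of Devroye and Lugosi [6] and Goldenshluger [10]. The additional difficulty here is to estimate the functionals accurately enough for every $W$.

Fix $j$ and put $L=j+1$. The candidates are the pilot estimators $\hat\theta^\lambda$ with
$$b\in\{1,\dots,L\},\qquad 1/\pi_l\in\{0,1/L,\dots,1\},\qquad \varrho_l\in\{2^{-i}:0\le i\le L^2\},$$
together with the sequence $\hat\theta^\circ_k=e_m^T(G_1+I)^{-1}Z_k$. There are at most $CL^C$ candidates.

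For a finitely supported sequence $g$ we estimate $\beta(g)=\langle g,\theta^m_j\rangle$ as follows. If $\|g\|_2=1$, put
$$\kappa_k=4^{\sqrt j}+Lg_k^2,\qquad z_k=(G_2+\kappa_kI)^{-1}e_m,\qquad \sigma_j^2=e_m^T(G_2+4^{\sqrt j}I)^{-1}e_m,$$
$$X_i=\sum_kg_k(z_k^Tw_i)\chi_{jk}(\xi_i),\qquad \hat\beta=\sum_{i\in\mathcal I_2}X_i,\qquad \hat V=\sum_{i\in\mathcal I_2}X_i^2,$$
$$\hat\tau=11rA\sqrt{L(\hat V+\sigma_j^2)},\qquad \tilde\beta(g)=\operatorname{sgn}(\hat\beta)\,(|\hat\beta|-\hat\tau)_+ .$$
For other $g\neq0$ put $\tilde\beta(g)=\|g\|_2\,\tilde\beta(g/\|g\|_2)$. Thresholds based on an empirical variance are used, for instance, in [19].

With each nonzero difference $d$ of two candidates associate the *probe*
$$g=\operatorname{sgn}(d)\,|d|^{r-1}/\|d\|_r^{r-1}.$$
Let $\hat\theta_j$ be the first candidate $x$ that minimizes $\max_g|\langle g,x\rangle-\tilde\beta(g)|$, the maximum being over all probes (and zero if there are none). The estimator is
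$$\hat f=\sum_{j=0}^J\sum_k\hat\theta_{jk}\chi_{jk}.\tag6$$
It depends only on the sample, $W$, $m$, $r$ and the wavelets.

Write $(s,p,q,\nu)=(s_m,p_m,q_m,\nu_m)$. For $r>2$ put
$$s'=s-\Big(\frac1p-\frac1r\Big)_+,\qquad \alpha'=\frac{s'}{2s'+1-2/r},\qquad \Phi=\Big(\frac\ell n\Big)^{\alpha'} .$$

**Theorem 3.1** (Adaptive estimator). *Let $N$ and $W$ be arbitrary, let all $\nu_l\ne0$, and let $\hat f$ be given by (6).*

(a) *If $1\le r\le2$, then $\sup_{\mathcal F}\mathcal R(\hat f,\mathbf f)\le C\Psi$. In particular, this supremum is of order $\mathcal R^*$ for every nondegenerate $\mathcal F$.*

(b) *If $2<r<\infty$ and all $s_l>1/p_l$, then $\sup_{\mathcal F}\mathcal R(\hat f,\mathbf f)\le C(\Psi+\Phi)$.*

*If some $\nu_l=0$, both upper bounds hold with $\Psi\ln(e/\Psi)$ in place of $\Psi$.*

**Theorem 3.2.** *Let $p\le r<\infty$ and $s_l>1/p_l$ for all $l$. For arbitrary $N$ and $W$, the estimator (6) satisfies*
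$$\sup_{\mathcal F}\mathcal R(\hat f,\mathbf f)\le C\begin{cases}n^{-s/(2s+1)},&\nu>0,\\ \ell^{(1/2-p/(qr))_+}(\ell/n)^{\alpha'},&\nu=0,\\ (\ell/n)^{\alpha'},&\nu<0.\end{cases}$$

**Remark 3.1.** If $G$ is invertible, then $1/n\le(G^{-1})_{mm}\le\max_ia_i^2/N$, and $\max_i|a_i|\ge1$. The exponents in Theorem 3.2 are those of (1) and are less than $1/2$. Thus Theorem 3.2 contains the bound of [17, Theorem 4.2]. It also removes the logarithm for $\nu>0$, the conditions on the weights and the restriction to large $N$. Theorem 3.1 can be better still by a power of $N$; see Section 5.

Below, $j_0$ denotes a sufficiently large constant depending on the class.

**Lemma 3.1.** *Let $g$ be nonrandom with $\|g\|_2=1$. Then $[\tilde\beta(g)-\beta(g)]_{2r}\le C\sigma_j\sqrt L$. If all $s_l>1/p_l$ and $j\ge j_0$, then with probability at least $1-4e^{-2rL}$*
$$|\tilde\beta(g)-\beta(g)|\le\min\big(C\sigma_j\sqrt L,\ |\beta(g)|\big).$$

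*Proof.* We have
$$|z_k|_{G_2}^2+\kappa_k|z_k|^2=e_m^Tz_k\le\sigma_j^2 .$$
In particular $|g_k||z_k|\le\sigma_j/\sqrt L$. Together with the orthogonality of the $\chi_{jk}$, this gives
$$|X_i|\le h:=A\sigma_j/\sqrt L,\qquad V:=\sum_{i\in\mathcal I_2}\mathsf EX_i^2\le B\sigma_j^2 .$$
Since $G_2z_k=e_m-\kappa_kz_k$, the Cauchy–Schwarz inequality yields
$$|\mathsf E\hat\beta-\beta|=\Big|2^{-j}\sum_kg_k\kappa_kz_k^T\theta_k\Big|\le\sigma_j\sum_l\big(2^{\sqrt j}\|\theta^l_j\|_2+\sqrt L\,\|\theta^l_j\|_\infty\big).$$
By (3) this bias is always at most $C\sigma_j\sqrt L$. If all $s_l>1/p_l$, then $\|\theta^l_j\|_\infty\le R2^{-j(s_l-1/p_l)}$ by (2). In that case the bias is at most $\sigma_j\sqrt L$ for $j\ge j_0$.

Apply Proposition 2.1 to the centered $X_i$ and $X_i^2$. With probability at least $1-4e^{-x}$,
$$|\hat\beta-\mathsf E\hat\beta|\le\sqrt{2Vx}+2hx,\qquad |\hat V-V|\le V/2+2h^2x .$$
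Since $|\tilde\beta-\beta|\le|\hat\beta-\beta|+\hat\tau$, integrating these tail bounds proves the first assertion.

Now take $x=2rL$. On the same event, $\hat V\le C\sigma_j^2$ and $V\le2\hat V+8rA^2\sigma_j^2$. Hence
$$|\hat\beta-\beta|\le(6rA+4rA+1)\sqrt{L(\hat V+\sigma_j^2)}\le\hat\tau .$$
It follows that $\tilde\beta$ lies between $0$ and $\beta$, and that $|\tilde\beta-\beta|\le2\hat\tau\le C\sigma_j\sqrt L$. ∎

The next lemma shows that polynomial factors in $j$ cost nothing in the selection step.

**Lemma 3.2.** *We have $\sigma_j\le C\sigma$ and $\sigma_j\le C2^{-\sqrt j/(2\bar s+1)}\Psi$.*

*Proof.* By Lemma 2.3, $\sigma_j\le C\omega(1,2^{-\sqrt j},\dots,2^{-\sqrt j})\le C\sigma$. Put $y=\sqrt j/(\bar s+1/2)$. By homogeneity and monotonicity,
$$\omega(1,2^{-\sqrt j},\dots,2^{-\sqrt j})=2^{-y/2}\omega(2^{y/2},2^{-y\bar s},\dots,2^{-y\bar s})\le2^{-y/2}F(y,0).\qquad∎$$

*Proof of Theorem 3.1.* Put $\mathcal E_j=\max_g|\tilde\beta(g)-\beta(g)|$, the maximum being over the probes. Every probe has norm one in the space dual to $\|\cdot\|_r$. The probe associated with $d$ satisfies $\langle g,d\rangle=\|d\|_r$. Thus, for every candidate $x$,
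$$\|\hat\theta_j-x\|_r\le2\max_g|\langle g,x\rangle-\tilde\beta(g)|\le2\|x-\theta_j^m\|_r+2\mathcal E_j ,$$
and so
$$\|\hat\theta_j-\theta^m_j\|_r\le3\|x-\theta^m_j\|_r+2\mathcal E_j.\tag7$$

For $j<j_0$ take $x=\hat\theta^\circ$. The vector $z=(G_1+I)^{-1}e_m$ satisfies $|z|_{G_1}^2+|z|^2\le C\sigma^2$. The bias of $\hat\theta^\circ_k$ is $-z^T\theta_k=O(\sigma)$. Proposition 2.1 bounds the $r$th moment norm of its centered part by $C2^j\sigma$. Hence $[\|x-\theta^m_j\|_r]_r\le C\sigma$ at these levels.

For $j\ge j_0$ put
$$\epsilon_{lj}=\max\big(2^{js_l}\|\theta^l_j\|_{p_l}/R,\ 2^{-j}\big)\le1,\qquad \rho_j=(\epsilon_{lj}2^{-js_l})_l .$$
Take $b=\lceil AB\rceil$, and let $1/\pi_l$ be the grid point nearest to $1/p_l$. By (2), $\|\theta_j^l\|_{\pi_l}\le C\epsilon_{lj}2^{-js_l}$. For large $j$, the right-hand side lies between $2^{-L^2}$ and $1$. The grid therefore contains a nonrandom $\lambda$ satisfying the assumptions of Lemma 2.4 with $\rho=\rho_j$. From (7),
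$$\big[\|\hat\theta_j-\theta_j^m\|_r\big]_r\le C\sigma\mathbb 1_{\{j<j_0\}}+C\Psi_j(\rho_j)+2[\mathcal E_j]_r,\qquad \Psi_j(\rho_j)\le\Psi_j.\tag8$$
In view of (3) and Lemma 2.2, it remains to bound $\sum_j[\mathcal E_j]_r$. The probes depend only on the observations in $\mathcal I_1$, so Lemma 3.1 applies conditionally on those observations.

If $r\le2$, then $\|g\|_2\le C$ for every probe, by (2). Summing over the probes and using Lemma 3.2, we get
$$\sum_j[\mathcal E_j]_r\le C\sum_j(j+1)^C2^{-\sqrt j/(2\bar s+1)}\Psi\le C\Psi.\tag9$$

If $r>2$, then (2) gives $\|g\|_2\le2^{j(1/2-1/r)}$ and $|\beta(g)|\le\|\theta_j^m\|_r\le C2^{-js'}$. For $j<j_0$, Lemmas 3.1 and 3.2 give $[\mathcal E_j]_r\le C\sigma$. For $j\ge j_0$, use the second assertion of Lemma 3.1. By the Cauchy–Schwarz inequality, the exceptional events of all the probes together contribute at most $CL^C2^{j/2}e^{-L}\sigma\le C2^{-j/2}\sigma$. Hence
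$$[\mathcal E_j]_r\le C\min\big(2^{j(1/2-1/r)}\sigma\sqrt L,\ 2^{-js'}\big)+C2^{-j/2}\sigma .$$
Define the real number $j_2\ge0$ by
$$2^{j_2(2s'+1-2/r)}=n/\ell.\tag{10}$$
Then $j_2\le C\ell$ and $2^{-j_2s'}=\Phi$. Use the first term of the minimum for $j\le j_2$ and the second for $j>j_2$. Since $\sigma\le\Phi$, we obtain
$$\sum_j[\mathcal E_j]_r\le C\Phi.\tag{11}$$
This completes the proof. ∎

*Proof of Theorem 3.2.* If $u_0\ge1\ge u_l$ for all $l\ge1$, then $\omega(u)\le\min(\sigma u_0,u_m)$. Therefore
$$\Psi_j(\rho_j)\le\max_{0\le t\le j}2^{-t/r}\min\big(\sigma2^{j/2}\sqrt{1+t},\ \epsilon_{mj}2^{-js+t/p}\big).\tag{12}$$
The same bound holds for $\Psi_j$ with $\epsilon_{mj}$ replaced by $1$.

Let $\nu>0$, which is always the case if $r\le2$. Choose $a$ with $1/(2s+1)<a<p/r$. Bound the minimum in (12) by its first term if $2^j\le n^{1/(2s+1)}$, and otherwise by the geometric mean with weights $1-a$ and $a$. This gives, respectively,
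$$\Psi_j\le C\sigma2^{j/2}\qquad\text{and}\qquad\Psi_j\le C(\sigma2^{j/2})^{1-a}2^{-jsa}.$$
Both series are geometric, so $\Psi\le C\sum_j\Psi_j\le Cn^{-s/(2s+1)}$. If $r>2$, then $\nu>0$ is equivalent to $\alpha'>s/(2s+1)$, so $\Phi$ obeys the same bound. The assertion follows from (3), (8), (9) and (11).

Let $\nu\le0$, so that $r>3$. For $j>j_2$ the right-hand side of (12) is at most $2^{-js'}$, and these terms sum to $O(\Phi)$. For $j\le j_2$, the geometric mean with weights $1-p/r$ and $p/r$ gives
$$\Psi_j(\rho_j)\le C(\sigma\sqrt\ell)^{1-p/r}\epsilon_{mj}^{p/r}2^{-jp\nu/(2r)}=C\Phi\,\epsilon_{mj}^{p/r}\,2^{(j_2-j)p\nu/(2r)} .$$
If $\nu<0$, these terms also sum to $O(\Phi)$.

If $\nu=0$, we use the following consequence of the wavelet characterization of $L_r$, $2\le r<\infty$ [16, Chapter 6]:
$$\Big\|\sum_{j,k}x_{jk}\chi_{jk}\Big\|_{L_r}\le C\Big(\sum_j\|x_j\|_r^2\Big)^{1/2}.$$
By Minkowski's inequality, the bounds (8) may then be added in $\ell_2$. The sequence $(\epsilon_{mj})_j$ is bounded in $\ell_q$, so Hölder's inequality gives
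$$\Big(\sum_{j\le j_2}\epsilon_{mj}^{2p/r}\Big)^{1/2}\le C\ell^{(1/2-p/(qr))_+}.$$
Together with (3) and (11), this proves the theorem. ∎

## 4. The limits of adaptation for $r>2$

The term $\Phi$ has a simple source. A narrow peak may be clearly visible in the sample while the data do not reveal which component it belongs to.

**Theorem 4.1.** *Let $2<r<\infty$, $p\le r$, $s>1/p$, $\gamma>\alpha'$ and $D\ge1$. Let $\mathcal F$ be nondegenerate, with the indices $(s,p,q)$ for all components. There are $c>0$ and $n_0$, depending also on $\gamma$ and $D$, with the following property. If*
$$n\ge n_0,\qquad \max_le_l^T(G+I)^{-1}e_l\le D^2/n,\tag{13}$$
*then there are $\mathbf f^0,\mathbf f^1\in\mathcal F$ with $f_m^0=f_0$ and $f_l^1=f_0$ for $l\ne m$ such that every estimator $\tilde f$ satisfies*
$$\mathcal R(\tilde f,\mathbf f^0)>n^{-\gamma}\qquad\text{or}\qquad\mathcal R(\tilde f,\mathbf f^1)\ge c\Phi .$$

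**Remark 4.1.** Suppose that $f_0$ is smooth and $\bar s/(2\bar s+1)>\alpha'$. By Theorem 3.2, the estimator (6) has risk $O(n^{-\bar s/(2\bar s+1)})$ at $\mathbf f^0$. Under (13), every estimator with this property has risk at least $c\Phi$ at $\mathbf f^1$, although the other components of $\mathbf f^1$ are smooth. Combined with Theorem 2.1(a), this shows that the bound of Theorem 3.1(b) has the best possible order among such estimators, for these matrices $W$ and noncritical indices with $p\le r$.

*Proof of Theorem 4.1.* We use a two-point argument of the constrained-risk type (cf. [4]). The vector $v=n(G+I)^{-1}e_m$ satisfies $v_m=1$ and $|v|_G^2\le n$. By (13) and the Cauchy–Schwarz inequality, $|v_l|\le D$.

Take $j=\lceil j_2\rceil$, with $j_2$ from (10). For large $n$, some $\chi_{jk}$ is supported in the interval on which $f_0\ge c_0$. Put
$$h=\varepsilon2^{-j(s-1/p)}\chi_{jk},\qquad \mathbf f^1=(f_0,\dots,f_0)+he_m,\qquad \mathbf f^0=\mathbf f^1-hv .$$
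Then
$$\|h\|_{spq}=\varepsilon,\qquad \|h\|_\infty\le A\varepsilon,\qquad \|h\|_{L_2}^2\asymp\varepsilon^2\ell/n,\qquad \|h\|_{L_r}\asymp\varepsilon\Phi .$$
For small $\varepsilon$ both vectors belong to $\mathcal F$. As in Section 2,
$$\mathrm{KL}(P_1,P_0)\le C|v|_G^2\|h\|_{L_2}^2\le C\varepsilon^2\ell .$$

Suppose that $\mathcal R(\tilde f,\mathbf f^0)\le n^{-\gamma}$, and let $E=\{\|\tilde f-f_0\|_{L_r}\ge\|h\|_{L_r}/2\}$. Markov's inequality gives $P_0(E)\le C\varepsilon^{-1}n^{\alpha'-\gamma}$. If $P_1(E)\ge1/2$, the data processing inequality yields
$$C\varepsilon^2\ell\ge\mathrm{KL}(P_1,P_0)\ge\tfrac12\ln\frac1{P_0(E)}-\ln2\ge\tfrac12(\gamma-\alpha')\ln n-\tfrac12\ln(C/\varepsilon)-\ln2 .$$
This is false if we first choose $\varepsilon$ small and then $n_0$ large. Thus $P_1(E)<1/2$. Outside $E$ we have $\|\tilde f-f_m^1\|_{L_r}\ge\|h\|_{L_r}/2$, so $\mathcal R(\tilde f,\mathbf f^1)\ge\|h\|_{L_r}/4$. ∎

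## 5. An example

Let $M=2$, $m=1$, let $N$ be even, and put
$$w_i^1=\frac{1+(-1)^i\delta}2,\qquad w_i^2=1-w_i^1,\qquad N^{-1/2}\le\delta\le\frac12 .$$
The eigenvalues of $G$ are $N/2$ and $N\delta^2/2$, and $n\asymp N\delta^2$. The second condition in (13) holds with $D=1$. Lemma 2.1, with $S=\varnothing$, $\{1\}$ and $\{1,2\}$, gives
$$\omega(u)\asymp\min\Big(u_1,\ \max\big(u_0N^{-1/2},u_2\big),\ u_0n^{-1/2}\Big).$$
If the class is nondegenerate and $\nu_1,\nu_2>0$, Theorem 2.1 yields
$$\mathcal R^*\asymp N^{-s_1/(2s_1+1)}+n^{-s_*/(2s_*+1)},\qquad s_*=\max(s_1,s_2).\tag{14}$$

*A polynomial gain.* Take $r=p_1=p_2=2$, $s_1=1$, $s_2=4$ and $\delta=N^{-1/8}$. Here $\max_i|a_i|\asymp N^{1/8}$, so expression (1) is of order $N^{-5/24}(\ln N)^{1/3}$. The bound of Theorem 3.2, which ignores the smoothness of $f_2$, is $N^{-1/4}$. By Theorem 3.1(a) and (14), the estimator (6) actually attains $N^{-1/3}$. This is the rate for a pure sample of size $N$ from $f_1$, and the estimator is not told which component is smoother.

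*A polynomial price.* Let $r>2$, $p_1=p_2=r$ and $q_1=q_2=\infty$. Choose $s>1/r$ and $s_*>s/(1-2/r)$, and take wavelets with $\bar s\ge s_*$. Let $\mathcal F_1$ and $\mathcal F_2$ have the smoothness indices $(s,s_*)$ and $(s_*,s)$, and let both be nondegenerate with the same $f_0$. Choose $\delta$ so that
$$(N\delta^2)^{s_*/(2s_*+1)}=N^{s/(2s+1)},$$
which is possible for large $N$. By (14), the minimax risks over both classes are of order $n^{-s_*/(2s_*+1)}$.

Our choice of $s_*$ means that $\alpha'=s/(2s+1-2/r)<s_*/(2s_*+1)$. Fix $\gamma$ strictly between these two numbers. The vectors in Theorem 4.1 satisfy $\mathbf f^1\in\mathcal F_1$ and $\mathbf f^0\in\mathcal F_2$. Hence every estimator has risk at least $cn^{-\gamma}$ on one of the two classes. This exceeds the minimax risk of that class by a positive power of $N$.

## 6. Concluding remarks

For nondegenerate classes with noncritical indices, the minimax $L_r$ risk has order $\Psi$ for every matrix of concentrations. One estimator attains this order simultaneously over these classes if $r\le2$. For every $r>2$ this is impossible, already with two components.

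Two questions remain open here. For critical indices, the bounds of Theorem 2.1 differ by the factor $\ln(e/\Psi)$. For $r>2$, the term $\Phi$ is shown to be necessary only when $p_m\le r$ and (13) holds.
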